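# Design of Experiments for Contextual Linear Bandits with Adversarially Logged Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that plans an experiment often holds a log of earlier rewards, collected by a policy that reacted to them. Zanette, Dong, Lee and Brunskill (2021) asked how much such a log can shorten a non-reactive experiment in a linear contextual bandit when the logger may be adversarial. For logs that cover all $d$ feature directions, we determine the minimax tradeoff between logged and fresh rewards up to universal constants. In particular, on an instance with $O(d)$ state–action pairs, a well-conditioned log of order $d^2/\epsilon^2$ uncorrupted rewards can save only a constant factor of the $d\ln d/\epsilon^2$ samples that suffice without it. The proof constructs a logger whose output is exactly independent of $\Omega(d)$ bits of the parameter.

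## 1 Introduction

A clinic or an online service that is about to run an experiment rarely starts from nothing. It has a record of past decisions and outcomes, produced by staff or software that adjusted to what they saw. If this record covers the features well, it is tempting to shorten the experiment or to skip it.

Zanette et al. (2021) showed that, without such a record, one non-reactive policy can gather data at the minimax rate, up to logarithms. Their analysis judges a dataset by its covariance matrix. They closed by asking whether prior reward data can lower the sample complexity. They also asked how the answer depends on the size of the state–action space and on the possibly adversarial procedure that gathered the data.

**Setting and goal.** A *logger* acts on $n$ independent contexts, with at most $A$ actions each. It may react to rewards, but it cannot alter or delete them. The learner reads the log, fixes one exploration policy, collects $N$ fresh rewards and outputs a decision policy. We ask how large $N$ must be when the covariance of the log is as good as that of $m$ well-designed samples.

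**Contributions.**

- We find the minimax suboptimality as a function of $d,A,n,m,N$, with no logarithmic gap (Theorem 1). When $n\asymp m$, the log starts to help at $m\asymp d\min\{A,d\}/\epsilon^2$ and replaces the experiment at $m\asymp d^2/\epsilon^2$. A log gathered without looking at rewards replaces it already at $m\asymp d\ln A/\epsilon^2$.
- Up to logarithms, the lower bound holds for a deterministic logger that does not know the parameter and whose code is public (Theorem 2).
- Making the fresh experiment reactive saves at most a factor of order $\ln A$. It saves exactly this factor in the range where the log helps but does not suffice (Theorem 3).

## 2 Related Work

Non-reactive design for contextual linear bandits was developed by Ruan et al. (2020), Zanette et al. (2021) and Zhang et al. (2021), who compute designs from contexts alone. Brunskill et al. (2026) also let the learner select the contexts.

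Logged rewards are used in offline-to-online linear bandits (Chandak et al., 2026a,b). The closest work is Chandak et al. (2026b), which proves matching simple regret bounds without contexts. Its "equally-covered" condition is our case $n\asymp m$. It assumes that the log comes from a fixed design, and points to adaptive logs as a difficulty. We show that in the contextual problem, dropping this assumption changes the answer polynomially.

For adaptive regression, Abbasi-Yadkori et al. (2011) give confidence ellipsoids of squared radius about $d\ln n$. Lattimore (2023), in continuous time, and Khamaru et al. (2021) show that this factor can be unavoidable even for one coordinate; see also Lin et al. (2023). The latter lower bound allows the sampling rule to be known. These results do not bound the size of a follow-up experiment beyond $1/\epsilon^2$, since that many direct measurements recover one prescribed coordinate. We must conceal $\Omega(d)$ directions at once, using random contexts, few actions and a guaranteed covariance. We borrow from Lattimore the idea of choosing covariates on which competing hypotheses make the same prediction.

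Our upper bounds combine known tools: the equivalence theorem of Kiefer and Wolfowitz (1960), robust inverse-covariance estimation (Camilleri et al., 2021) and sequential halving (Karnin et al., 2013). The exponent $1/4$ below is familiar from dimension-free contextual bandits (Abe and Long, 1999).

## 3 Setup

An instance has a finite context space with distribution $\mu$, action sets $\mathcal A_s$ of size at most $A$, and features $\phi(s,a)\in\mathbb R^d$ of Euclidean norm at most one. The reward is $\phi(s,a)^\top\theta^\star+\eta$, where $\|\theta^\star\|\le1$ and $\eta$ is independent standard Gaussian noise. The learner knows $\mu$ and $\phi$, so only rewards are counted. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

A logger is any randomized rule that chooses $a_t$ from $s_t\sim\mu$ and its past. It produces $\mathcal D=(s_t,a_t,r_t)_{t\le n}$. Write
$$\Sigma=\sum_{t=1}^n\phi(s_t,a_t)\phi(s_t,a_t)^\top,\qquad \lambda=m/d,\qquad \mathcal E=\{\Sigma\succeq\lambda I\}.$$
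On $\mathcal E$ we say that the log has *coverage* $m$. Every feature then satisfies $\|\phi\|_{\Sigma^{-1}}\le\sqrt{d/m}$. Up to logarithms, this is the average uncertainty that the sampler of Zanette et al. guarantees after $m$ rounds. Taking traces shows that $m\le n$.

### 3.1 Objective and Error Decomposition

After reading $\mathcal D$, the learner plays one stochastic policy $\pi_e$ on $N$ fresh contexts and returns $\widehat\pi$. Its suboptimality is
$$\operatorname{Gap}(\widehat\pi)=\mathbb E_{s\sim\mu}\Big[\max_a\phi(s,a)^\top\theta^\star-\phi(s,\widehat\pi(s))^\top\theta^\star\Big].$$
If $\widehat\pi$ is greedy for predictions $\widehat r$, then
$$\operatorname{Gap}(\widehat\pi)\le2\,\mathbb E_s\max_a|\widehat r(s,a)-\phi(s,a)^\top\theta^\star|.\tag{1}$$
We charge the learner only when the log has the stated coverage:
$$V=\sup_{\mu,\phi}\ \inf_{\text{learner}}\ \sup_{\theta^\star,\ \text{logger}}\ \mathbb E\big[\operatorname{Gap}(\widehat\pi)\,\mathbf 1_{\mathcal E}\big].$$
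Here the worst logger may depend on $\theta^\star$. We also study two values that are at most $V$:

- $V_{\rm pub}$, where the logger is chosen together with $(\mu,\phi)$. It is then known to the learner and is the same for all $\theta^\star$.
- $V_{\rm re}$, where the fresh experiment may react to its own rewards.

As a benchmark, suppose that the logger ignores rewards. Given its actions, the least-squares error is $\mathcal N(0,\Sigma^{-1})$. By (1), the log alone then gives risk $O(\sqrt{d\ln A/m})$.

## 4 Algorithms

**Learner.** The learner takes a pilot estimate from the log and corrects it with fresh data. Let $H_\pi=\mathbb E_{s\sim\mu,a\sim\pi(s)}[\phi\phi^\top]$.

> **Algorithm 1** (run on $\mathcal E$, with regularization $\alpha\ge0$)
>
> 1. Let $\theta_0$ be the least-squares estimate from $\mathcal D$, projected onto the unit ball.
> 2. Let $\pi_D$ maximize $\det H_\pi$. Play the equal mixture $\pi_e$ of $\pi_D$ and the uniform policy, and put $H=H_{\pi_e}$.
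> 3. Let $B$ be the smallest odd integer at least $\log_2A+2$. Form $B$ disjoint groups of $\lfloor N/B\rfloor$ fresh samples $(\phi'_t,r'_t)$. For group $i$ compute
> $$\theta^{(i)}=\theta_0+(H+\alpha I)^{-1}\operatorname{avg}_{t\in\text{group }i}\ \phi'_t(r'_t-\phi_t'^\top\theta_0).$$
> 4. Return the greedy policy for $\widehat r(s,a)=\operatorname{median}_i\phi(s,a)^\top\theta^{(i)}$.

**Logger.** The adversary uses the following decomposition, proved in Appendix D.

**Lemma 1 (Gaussian splitting).** *There is a random pair $(W,J)\in\mathbb R\times\{1,2\}$ such that $W+\xi J/4\sim\mathcal N(0,1)$, where $\xi$ is an independent uniform sign.*

The logger works on two coordinates $(h,\ell)$ of $\theta^\star$, with $\ell=\sigma c$ and $\sigma\in\{\pm1\}$. It hides $\sigma$ inside an observer's uncertainty about $h$.

> **Algorithm 2** (amplitude $c>0$, integers $L,\tau\ge1$)
>
> Start with $\gamma_0=p_0=0$ and $v_0=2c^2$. For $i=0,\dots,L$:
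>
> 1. Play the feature $(1,\gamma_i)/\sqrt2$ exactly $4^i\tau$ times, with total reward $S_i$. Stop if $i=L$.
> 2. Set $v_i^+=(1/v_i+4^i\tau/2)^{-1}$, $\ p_i^+=v_i^+(p_i/v_i+S_i/\sqrt2)$ and $v_{i+1}=v_i^+-4^{-i}c^2$.
> 3. Take the law of $(W,J,\xi)$ from Lemma 1, with an independent $Z\sim\mathcal N(0,v_{i+1})$. Draw $(W,J,\xi,Z)$ conditionally on
> $$2^{-i}c\,(W+\xi J/4)+Z=h+\gamma_i\ell-p_i^+.$$
> 4. Set $\gamma_{i+1}=\gamma_i-\sigma\xi J\,2^{-i-2}$ and $p_{i+1}=p_i^++2^{-i}cW$.

Every $\gamma_i$ lies in the finite grid $\Gamma=2^{-L-1}\mathbb Z\cap[-1,1]$.

## 5 Main Result

Throughout, $d\ge6$, $2\le A\le2^d$, $N\ge1$, and $C_0$ is a large universal constant. Define
$$\Psi(R)=\min\left\{R,\ \Big(\frac{R^2A\ln A}{N}\Big)^{1/4},\ \Big(\frac{d\ln A}{N}\Big)^{1/2}\right\}.$$

**Theorem 1.** *If $m\ge d\ln d$ and $n\ge C_0m$, then*
$$V\asymp\Psi(R),\qquad\text{where}\quad R^2=\min\Big\{1,\ \frac{d^2\ln(n/m)}{m}\Big\}.$$
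*The lower bound holds on instances with $O(A+d(n/m)^{1/3})$ state–action pairs.*

**Theorem 2 (Public logger).** *If $m\ge d^2$, $n\ge C_0m\ln^2d$ and $N\le m$, then*
$$V_{\rm pub}\gtrsim\Psi\big(d/\sqrt{m\ln^3d}\big).$$
*This holds with a deterministic logger and $O(A+d)$ state–action pairs.*

**Theorem 3 (Reactive experiment).** *In the setting of Theorem 1,*
$$\min\Big\{R,\Big(\frac{R^2A}{N}\Big)^{1/4},\Big(\frac dN\Big)^{1/2}\Big\}\lesssim V_{\rm re}\lesssim\min\Big\{R,\Big(\frac{R^2A}{N}\Big)^{1/4},\Big(\frac{d\ln A}N\Big)^{1/2}\Big\}.$$

Table 1 converts these rates into sample sizes.

| Coverage of the log | Non-reactive experiment | Reactive experiment |
|---|---|---|
| $m\lesssim d\min\{A,d\}/\epsilon^2$ | $d\ln A/\epsilon^2$ | between $d/\epsilon^2$ and $d\ln A/\epsilon^2$ |
| $dA/\epsilon^2\lesssim m\lesssim d^2/\epsilon^2$ | $d^2A\ln A/(m\epsilon^4)$ | $d^2A/(m\epsilon^4)$ |
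| $m\gtrsim d^2/\epsilon^2$ | $0$ | $0$ |

*Table 1: Fresh samples necessary and sufficient for a small risk $\epsilon$, when $n=C_0m$ and $m\ge d^2$. Entries and thresholds are up to constants.*

For $A\ge d$ the middle row disappears. The log then either replaces the experiment or saves only a constant factor. The choice $A=d$ gives the example in the abstract.

Compared with the reward-blind benchmark, an adversarial log needs $d/\ln A$ times more coverage to replace the experiment. The loss is therefore greatest for small action sets, and a small state–action space does not prevent it.

## 6 Proof Sketch

Algorithm 1 uses the log only to locate $\theta^\star$ within distance about $R$. The lower bound shows that, in the worst case, the log is worth no more than this. We prove the central lemma here and complete the arguments in the appendices.

### 6.1 Offline Information

**Lemma 2 (Coverage without information).** *Let $c^2\tau\le1/3$ and $h\sim\mathcal N(0,2c^2)$. Then Algorithm 2 is well defined, and:*

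1. *The joint law of its features, its rewards and $h+\gamma_L\ell$ is the same for both values of $\sigma$.*
2. *Its cumulative covariance matrix is surely at least $(L\tau/400)I$.*

*Proof.* If $v_i\ge2\cdot4^{-i}c^2$, then
$$1/v_i^+\le4^i(1+c^2\tau)/(2c^2)\le\tfrac23\,4^i/c^2,$$
so $v_{i+1}\ge2\cdot4^{-i-1}c^2$. All variances are thus positive. In particular $Z$ has a positive density, which defines the conditioning in step 3.

Put $u_i=h+\gamma_i\ell$. Let the record $\mathcal T_i$ consist of $\gamma_0,\dots,\gamma_i$ and all rewards and variables $W$ from the stages before $i$. We show by induction that the law of $\mathcal T_i$ does not depend on $\sigma$, and that
$$u_i\mid\mathcal T_i\sim\mathcal N(p_i,v_i).$$
This holds for $i=0$. The rewards of stage $i$ equal $u_i/\sqrt2$ plus independent noise, so their law given $\mathcal T_i$ does not depend on $\sigma$. Add them to the record. By Gaussian conditioning, $u_i-p_i^+$ is then $\mathcal N(0,v_i^+)$ and independent of the record.

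By Lemma 1, this is also the unconditional law of the left side of the equation in step 3. Hence $(W,J,\xi,Z)$ has its unconditional law and is independent of the record. For either $\sigma$, the tuple $(W,J,\sigma\xi,Z)$ has that same law. The new entries of $\mathcal T_{i+1}$ depend only on the record and $(W,J,\sigma\xi)$, while
$$u_{i+1}=u_i-2^{-i}c\,\xi J/4=p_{i+1}+Z.$$
This completes the induction. Adding the rewards of stage $L$ gives the first claim.

For the second claim, the covariance has quadratic form
$$Q(x,y)=\tfrac12\sum_{i=0}^L4^i\tau(x+\gamma_iy)^2.$$
Pairing consecutive terms and using $|\gamma_{i+1}-\gamma_i|\ge2^{-i-2}$ gives
$$Q\ge\frac14\sum_{i<L}4^i\tau\big[(x+\gamma_iy)^2+(x+\gamma_{i+1}y)^2\big]\ge\frac{L\tau y^2}{128}.$$
The last term alone gives $Q\ge2L\tau(x+\gamma_Ly)^2$. Therefore
$$x^2+y^2\le2(x+\gamma_Ly)^2+3y^2\le385\,Q/(L\tau).\qquad\square$$

### 6.2 Online Information

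Take $L\asymp\ln(n/m)$ and run $\Omega(d)$ copies of Algorithm 2. The log then has coverage $m$, yet it is independent of a vertex $c\sigma$ of a cube whose radius can be of order $R$.

Divide the hidden signs into blocks of size $b$, and let each block encode the best action of one context. A wrong action costs about $c\sqrt b$. A fresh reward carries $O(c^2\max\{1,b/A\})$ nats about the best actions, and identifying them takes about $(d/b)\ln A$ nats.

### 6.3 Tradeoffs

For $A<d$, the choice $b\asymp d$ gives the first term of $\Psi$ and $b\asymp A$ gives the third. Intermediate block sizes give the second. For $A\ge d$ a single block suffices.

## 7 Conclusion

In the minimax sense, a fully covering adversarial log is worth a bound of order $R$ on the distance to $\theta^\star$, and no more. This determines how far prior rewards can shorten a non-reactive experiment.

Three questions remain: (1) Are the logarithmic losses in Theorem 2 necessary? (2) What is the exact reactive rate in the first row of Table 1? (3) What is the tradeoff when the log covers only some directions?

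## A Proof of Theorem 1

### A.1 Upper Bound

**Pilot estimate.** Write $\phi_t=\phi(s_t,a_t)$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for any logger and $x>0$, with probability at least $1-e^{-x}$,
$$\Big\|\sum_t\phi_t\eta_t\Big\|^2_{(\Sigma+\lambda I)^{-1}}\le\ln\det(I+\Sigma/\lambda)+2x.$$
The log-determinant is at most $d\ln(1+n/m)$. On $\mathcal E$ we have $\Sigma^{-2}\preceq2\lambda^{-1}(\Sigma+\lambda I)^{-1}$. Put $\Delta=\theta^\star-\theta_0$. Projection does not increase the error, so integrating over $x$ gives
$$\|\Delta\|\le2,\qquad\mathbb E[\|\Delta\|^2\mathbf 1_{\mathcal E}]\lesssim R^2.\tag{2}$$
By (1), the greedy policy for $\theta_0$ has risk $O(R)$. If $N<B$, then $\Psi(R)\gtrsim R$ and we are done. Assume $N\ge B$ and condition on a log in $\mathcal E$.

**Bias.** Each $\theta^{(i)}$ has mean $\theta^\star-\zeta$, where $\zeta=\alpha(H+\alpha I)^{-1}\Delta$. Every action has probability at least $1/(2A)$, and $\alpha^2x/(x+\alpha)^2\le\alpha/4$ for $x>0$. Hence
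$$\mathbb E_s\max_a(\phi^\top\zeta)^2\le2A\,\zeta^\top H\zeta\le A\alpha\|\Delta\|^2/2.\tag{3}$$

**Variance.** The residual $r'_t-\phi_t'^\top\theta_0$ has conditional second moment at most $5$. For every $a\in\mathcal A_s$, the variance of $\phi(s,a)^\top\theta^{(i)}$ is therefore at most
$$\varsigma_s^2=\frac{10B}{N}\max_a\|\phi(s,a)\|^2_{(H+\alpha I)^{-1}}.$$
Let $u\ge4$. By Chebyshev's inequality and a union bound over sets of groups, a median deviates from the mean by more than $u\varsigma_s$ with probability at most $(2/u)^B$. The probability that this happens for some action is at most $A(2/u)^B\le(4/u)^2$. The expected largest deviation is thus at most $8\varsigma_s$.

The features span $\mathbb R^d$ on $\mathcal E$. First-order optimality of $\pi_D$ gives $\operatorname{tr}(H_{\pi_D}^{-1}H_\pi)\le d$ for all $\pi$, that is, $\mathbb E_s\max_a\|\phi\|^2_{H_{\pi_D}^{-1}}\le d$. Since $H\succeq H_{\pi_D}/2$, combining (1)–(3) bounds the risk by a constant times
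$$R\sqrt{A\alpha}+\sqrt{\min\{d,1/\alpha\}\ln A/N}.$$
Taking $\alpha=R^{-1}\sqrt{\ln A/(NA)}$ gives the second term of $\Psi$, and $\alpha=0$ gives the third. $\square$

### A.2 Lower Bound

The first two steps apply to any $R\in(0,1]$ and are reused later. Throughout, $c_1$ is a sufficiently small universal constant.

**Decision contexts.** Let $k$ be the largest power of two with $3k\le d$. Let $K$ be the largest power of two not exceeding $\min\{A,\max(k,e^{k/16})\}$. Then $K\ge2$ and $\ln K\gtrsim\ln A$. Moreover $K>A/2$ whenever $K<k$.

For a power of two $b\in[\min(K,k),k]$, put $G=k/b$ and $\rho=\max\{1,b/K\}$. Lemma 3 provides $w_1,\dots,w_K\in\{\pm1\}^b$ with
$$w_a^\top w_{a'}\le b/2\quad(a\ne a'),\qquad\frac1K\sum_aw_aw_a^\top\preceq\rho I.\tag{4}$$

Reserve $k$ coordinates $\ell=c\sigma$ of $\theta^\star$, in $G$ blocks of size $b$. Draw independent uniform $a^\star_1,\dots,a^\star_G\in[K]$, and set block $g$ of $\sigma$ to $w_{a^\star_g}$. Decision context $g$ has probability $1/(2G)$. Its action $a\in[K]$ has feature $(w_a-w_1)/(2\sqrt b)$ on block $g$ and zero elsewhere. In particular, action 1 has feature zero.

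By (4), any action other than $a_g^\star$ loses at least $c\sqrt b/4$. We may take $\widehat\pi$ to be deterministic, by absorbing its randomness into the learner. If $F$ is the fraction of decision contexts on which it errs, then
$$\operatorname{Gap}(\widehat\pi)\ge c\sqrt b\,F/8.\tag{5}$$

**Choice of scale.** Set
$$c^2=c_1\min\Big\{\frac{R^2}{k},\ \frac{G\ln K}{\rho N}\Big\}.\tag{6}$$
We claim that some admissible $b$ gives $c\sqrt b\gtrsim\Psi(R)$.

If $K\ge k$, then $b=k$ and $c^2b=c_1\min\{R^2,k\ln K/N\}$, as required. If $K<k$, then
$$c^2b/c_1=\min\Big\{\frac{R^2b}{k},\ \frac{kK\ln K}{bN}\Big\}.$$
The two terms agree at $b_*=(k/R)\sqrt{K\ln K/N}$, where both equal $R\sqrt{K\ln K/N}$. If $b_*\in[K,k]$, round it to a power of two. If $b_*>k$, then $b=k$ gives $R^2$. If $b_*<K$, then $b=K$ gives $k\ln K/N$. This proves the claim.

**Probe contexts.** Let
$$L=\big\lfloor(\log_2(n/m)-14)/3\big\rfloor,\qquad\tau=\lceil400\lambda/L\rceil.$$
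For $C_0\ge2^{17}$ we have $1\le L\asymp\ln(n/m)$. Since $R\le1$ and $R^2\lambda\le d\ln(n/m)$, (6) gives $c^2\tau\lesssim c_1$. So Lemma 2 applies.

Pair each $\ell_j$ with a new coordinate $h_j\sim\mathcal N(0,2c^2)$, drawn independently. The remaining *padding* coordinates of $\theta^\star$ are zero. Then $\mathbb E\|\theta^\star\|^2\le3c_1$, so $\|\theta^\star\|\le1$ with probability at least $15/16$.

A probe context offers the zero feature and one other feature. Include one probe for $(1,\gamma)/\sqrt2$ on each pair $(h_j,\ell_j)$ and each $\gamma\in\Gamma$. Include also one for the unit vector of each padding coordinate. The probes share probability $1/2$ equally. There are at most $2^{L+2}d$ of them, and $GK\le\max\{d,A\}$. This gives the stated number of state–action pairs.

**The logger.** Its tasks are to run Algorithm 2 on each pair and to play each padding vector $\lceil\lambda\rceil$ times. It plays a probe's nonzero feature when a task is waiting for that feature. In all other rounds it plays zero.

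Each task needs at most $802\cdot4^L\lambda$ plays. In each round, an unfinished task advances with a fixed conditional probability of at least $2^{-L-3}/d$, and
$$n2^{-L-3}/d\ge2048\cdot4^L\lambda.$$
As $\lambda\ge\ln d$, a Chernoff bound and a union bound show that all tasks finish with probability at least $15/16$. In that case Lemma 2 gives $\mathcal E$.

**Information.** Generate the complete run of each task in advance, independently of the contexts. The log is a function of these runs, the contexts and independent noise. Let $Y$ consist of:

- the log, and the features and rewards of the complete runs;
- the values $u_j=h_j+\gamma_{j,L}\ell_j$;
- the learner's random seed and the $N$ fresh state–action pairs.

By Lemma 2 and non-reactivity, $Y$ is independent of $a^\star$.

The mean reward of probe $(j,\gamma)$ is
$$u_j/\sqrt2+(\gamma-\gamma_{j,L})c\sigma_j/\sqrt2.$$
Together with (4), this shows that the mean reward of every pair is $\nu+\delta$, where $\nu$ is determined by $Y$ and
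$$\mathbb E[\delta^2\mid Y]\le2\rho c^2.\tag{7}$$
Let $O$ be the vector of fresh rewards. Comparing its conditional law with that of independent $\mathcal N(\nu_t,1)$ variables bounds the mutual information:
$$\mathsf I(a^\star;Y,O)=\mathsf I(a^\star;O\mid Y)\le\tfrac12\sum_{t\le N}\mathbb E\delta_t^2\le N\rho c^2\le c_1G\ln K.$$
Lemma 4 gives $\mathbb EF\ge1/4$. By (5) and the two probability bounds,
$$\mathbb E\big[\operatorname{Gap}(\widehat\pi)\,\mathbf 1_{\mathcal E}\,\mathbf 1\{\|\theta^\star\|\le1\}\big]\ge c\sqrt b/64\gtrsim\Psi(R).$$
The supremum over admissible parameters and loggers is at least this average. $\square$

## B Proof of Theorem 2

Put $R=d/\sqrt{m\ln^3d}$, and use the decision contexts and the values $b,c$ from Appendix A.2. Define
$$\Lambda=\ln(100d),\quad\tau=\lceil12\lambda\rceil,\quad D=8\tau\Lambda,\quad T=3\lceil\Lambda\rceil\lceil32D\rceil,\quad t_0=\sqrt D/c.$$
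By (6), $t_0\gtrsim\lambda\Lambda^2/\sqrt{c_1}$. Also $T\lesssim\lambda\Lambda^2$ and $\lambda\ge d$. Taking $c_1$ small ensures that $T\le t_0$ and makes $k/t_0$ as small a constant as we wish.

**Instance.** Give each $\ell_j$ two companion coordinates, so that the triple equals $(z_j,\sigma_jz_j,\sigma_jc)$ with independent $z_j\sim\mathcal N(0,2/t_0)$. Each triple has five probes:
$$x_\gamma=(1,0,-\gamma)/\sqrt2\quad(\gamma\in\{-1,0,1\}),\qquad x'_\gamma=(0,1,-\gamma)/\sqrt2\quad(\gamma=\pm1).$$
Padding, probe probabilities and scheduling are as before. Since $\mathbb E\|\theta^\star\|^2=4k/t_0+kc^2$, we have $\|\theta^\star\|\le1$ except with probability $1/50$.

**The logger.** Fix a triple and drop its index. Let $y_t$ be $\sqrt2$ times the reward of its $t$-th play. Starting from $(p,q)=(0,0)$, the logger updates
$$(p,q)\leftarrow(p,q)+\frac1{t_0+t}\begin{cases}(y_t-p,\ \gamma c-q)&\text{after }x_\gamma,\\(\gamma c-p,\ y_t-q)&\text{after }x'_\gamma.\end{cases}$$
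It proceeds in three stages, fixing the feature at the start of each:

1. Play $x_0$ until $|p|\ge c$.
2. Play $x'_{\operatorname{sign}p}$ until $|q|\ge c$.
3. Play $x_{\operatorname{sign}q}$ exactly $\tau$ times.

It abandons the triple if stage 1 or 2 has not ended after $T$ plays. This rule is deterministic and does not involve $\theta^\star$.

Call the run *successful* if it is not abandoned and every stage has at least $\tau$ plays. Its three features then form a matrix whose inverse has squared Frobenius norm $12$. Its covariance is therefore at least $(\tau/12)I\succeq\lambda I$.

Each task needs at most $3T$ plays, and each probe has probability at least $1/(4d)$. For large $C_0$, a Chernoff bound shows that all tasks terminate within $n$ rounds, except with probability $1/50$.

**A reference law.** Given $\sigma$, a play of $x_\gamma$ yields the observation $y_t+\sigma\gamma c$ of $z$, and a play of $x'_\gamma$ yields $\sigma y_t+\gamma c$. Both have noise variance $2$. By induction, the posterior after $t$ plays is
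$$z\sim\mathcal N\big(p+\sigma q,\ 2/(t_0+t)\big).\tag{8}$$
The next $y$ is thus Gaussian. Its variance lies in $[2,4]$ and depends only on $t$, and its mean is
$$p+\sigma(q-\gamma c)\ \text{ for }x_\gamma,\qquad q+\sigma(p-\gamma c)\ \text{ for }x'_\gamma.\tag{9}$$
Let $P_\sigma$ be the resulting law of a complete run. Let $P_0$ be the law obtained by deleting the terms in $\sigma$ from (9).

Under $P_0$, the variable $p$ in stage 1 and the variable $q$ in stage 2 are Gaussian walks started at zero. Their centered steps have variances in $[1/(8t_0^2),4/t_0^2]$. By the maximal inequality, such a walk leaves $(-c,c)$ within $\tau$ steps with probability at most
$$2e^{-D/(8\tau)}=2e^{-\Lambda}.$$
Its increment over $\lceil32D\rceil$ steps has variance at least $4c^2$, and so forces an exit with probability at least $0.3$. It therefore survives $T$ steps with probability at most $0.7^{3\Lambda}\le e^{-\Lambda}$. Under $P_0$, all $k$ runs succeed except with probability $6ke^{-\Lambda}\le1/50$.

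**Distance to the reference law.** The coefficient of $\sigma$ in (9) is zero in stage 1. In each later stage, it starts at the preceding walk's overshoot past $\pm c$ and then contracts.

A centered Gaussian conditioned to exceed a nonnegative level has an overshoot dominated by the corresponding half-normal variable, because their density ratio is decreasing. Each overshoot thus has second moment at most $4/t_0^2$. The chain rule gives
$$\mathrm{KL}(P_0\,\|\,P_\sigma)\le2T\cdot\frac14\cdot\frac4{t_0^2}\le\frac2{t_0}.$$

Define a reference experiment in which the runs are drawn from $P_0$, independently of each other and of $a^\star$. Each $z_j$ is then drawn from (8), and everything else is unchanged. By Pinsker's inequality, its total variation distance from the real experiment is at most $\sqrt{k/t_0}\le1/50$.

**Fresh information.** Work in the reference experiment. Define $Y$ as in Appendix A.2 but without the $u_j$, so that it is independent of $a^\star$. Given $(Y,a^\star)$, the fresh rewards have a Gaussian law $\mathcal N(\nu+\delta,C)$. For a probe, $\nu_t$ and $\delta_t$ are the two terms of (9) divided by $\sqrt2$, evaluated at the final $(p,q)$.

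The overshoot bound and $4\tau/t_0^2\le c^2$ give $\mathbb E(p^2+q^2)\lesssim c^2$. Fresh contexts are independent of the runs. Using (4) for the decision contexts, we obtain $\mathbb E\|\delta\|^2\lesssim N\rho c^2$.

Let $\mathbf 1_j,\mathbf 1'_j\in\{0,1\}^N$ mark the fresh plays of features $x$ and $x'$ on triple $j$, and let $N_j,N'_j$ count them. By (8),
$$C=I+\sum_j\beta_j(\mathbf 1_j+\sigma_j\mathbf 1'_j)(\mathbf 1_j+\sigma_j\mathbf 1'_j)^\top,$$
where $0<\beta_j\le1/t_0$ is determined by $Y$. Deleting the cross terms gives a matrix $C'\succeq I$ that does not depend on $a^\star$.

Play counts are bounded by the multinomial counts of context arrivals, so $\mathbb E[N_jN'_j]\le N^2/k^2$. Since $N\le m\le kD$,
$$\mathbb E\|C-C'\|_F^2\le\frac{2N^2}{kt_0^2}\le2Nc^2.$$
Lemma 5 now gives $\mathsf I(a^\star;Y,O)\lesssim N\rho c^2\le c_1G\ln K$, and Lemma 4 gives $\mathbb EF\ge1/4$.

Subtract $1/50$ each for unsuccessful runs, the change of law, unfinished tasks and the norm constraint. In the real experiment this leaves
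$$\mathbb E\big[F\,\mathbf 1_{\mathcal E}\,\mathbf 1\{\|\theta^\star\|\le1\}\big]\ge1/8.$$
The theorem follows from (5). $\square$

## C Proof of Theorem 3

**Lower bound.** Use Appendix A.2 with $\ln K$ replaced by $1$ in (6). The same optimization over $b$ makes $c\sqrt b$ at least a constant times the claimed bound. It remains to show $\mathbb EF\ge1/4$.

Condition on the log, the complete runs, the $u_j$, and all $a^\star_{g'}$ with $g'\ne g$. Then $a_g^\star$ is still uniform. Let $Q_a$ be the law of the fresh interaction when $a^\star_g=a$. Let $Q_0$ be its law when $\delta$ is set to zero in the decision context and the probes of block $g$.

These contexts have total probability at most $1/G$. Hence (7) and the chain rule give
$$\frac1K\sum_a\mathrm{KL}(Q_0\,\|\,Q_a)\le\frac{N\rho c^2}{G}\le c_1.$$
By Pinsker's inequality, the learner finds $a_g^\star$ with probability at most $1/K+\sqrt{c_1/2}\le3/4$.

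**Upper bound.** Only the middle term is not implied by Theorem 1. Duplicate actions so that every context has $A_0<2A$ of them, with $A_0$ a power of two. In phase $i=0,\dots,\log_2A_0-1$, each context has $A_i=2^{-i}A_0$ active actions.

Play the active actions uniformly for $N_i=\lfloor2^{-i/2}N/4\rfloor$ rounds; these lengths sum to at most $N$. Compute the estimate in step 3 of Algorithm 1 with a single group and with this policy's $H$. In every context, keep the half of the actions with the largest estimates.

Let $e(a)$ be the prediction error in a context, and let $\bar a$ be its best active action. If $\bar a$ is removed, every retained action has an estimate at least as large. So the best active mean falls by at most
$$|e(\bar a)|+\min_{a\text{ retained}}|e(a)|\le|e(\bar a)|+2\operatorname{avg}_{a\text{ active}}|e(a)|.$$
The action $\bar a$ is fixed before the phase. Each error has variance at most $5/(\alpha N_i)$, and (3) holds with $A_i$ in place of $A$. By (2), the expected loss on $\mathcal E$ is
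$$O\big(R\sqrt{A_i\alpha}+(\alpha N_i)^{-1/2}\big).$$
For the best $\alpha$ this is $O(2^{-i/8}(R^2A/N)^{1/4})$.

If $N_i=0$, rank the actions by $\theta_0$. The loss is then $O(R)$, which obeys the same bound because $R\le1$. Summing over the phases finishes the proof. $\square$

## D Helper Lemmas

*Proof of Lemma 1.* We start from the layering of Wilson (2000). Let $f$ be the standard normal density. For $0<y<f(0)$, let $x(y)>0$ solve $f(x(y))=y$, and put
$$U_y=\big[-x(y),\ x(f(0)-y)\big).$$
For every $t$, the set of $y$ with $t\in U_y$ has measure $f(t)$. So $\mathcal N(0,1)$ is a mixture of the uniform laws on these intervals. Each interval has length at least $x(f(0)/2)=\sqrt{2\ln2}>1$.

Condition a uniform variable on $U_y$ on its value modulo $1/2$. It becomes uniform on an arithmetic progression with step $1/2$ and at least two terms. Cut the progression into runs of two or three consecutive terms. The uniform law on a run is a mixture of uniform laws on pairs of points at distance $1/2$ or $1$. Take $W$ to be the midpoint of the pair and $J/2$ its distance. $\square$

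**Lemma 3 (Code).** *If $b,K$ are powers of two and $K\le\max\{b,e^{b/16}\}$, then there are sign vectors satisfying (4).*

*Proof.* For $K\le b$, take rows of a Hadamard matrix. Otherwise stack $K/b$ Hadamard matrices, each with independent random column signs. Then $\sum_aw_aw_a^\top=KI$, and rows in the same copy are orthogonal. By Hoeffding's inequality, two rows in different copies have inner product above $b/2$ with probability at most $e^{-b/8}$. Since $\binom K2e^{-b/8}<1$, some choice of signs works. $\square$

**Lemma 4 (Fano).** *Let $a_1^\star,\dots,a_G^\star$ be independent and uniform on $[K]$, where $K\ge2$ is a power of two. If $\mathsf I(a^\star;X)\le\frac16G\ln K$, then every estimator based on $X$ errs on an expected fraction at least $1/4$ of the indices.*

*Proof.* Let $\bar p$ be the average success probability and $\mathrm{kl}$ the binary relative entropy. Independence, data processing and convexity give
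$$\mathsf I(a^\star;X)\ge\sum_g\mathsf I(a^\star_g;X)\ge G\,\mathrm{kl}(\bar p,1/K).$$
It suffices to check that $\mathrm{kl}(3/4,1/K)>\frac16\ln K$. For $K=2$ the left side exceeds $0.13$. For $K\ge4$ it is at least $\frac34\ln K-\ln2\ge\frac14\ln K$. $\square$

**Lemma 5 (Gaussian divergence).** *If $C,C'\succeq I$, then*
$$\mathrm{KL}\big(\mathcal N(\nu+\delta,C)\,\|\,\mathcal N(\nu,C')\big)\le\tfrac12\|\delta\|^2+\tfrac12\|C-C'\|_F^2.$$

*Proof.* The means contribute $\frac12\delta^\top C'^{-1}\delta\le\frac12\|\delta\|^2$. The remainder is the divergence between the centered laws. It is at most their symmetrized divergence, which equals
$$\tfrac12\|C'^{-1/2}(C-C')C^{-1/2}\|_F^2\le\tfrac12\|C-C'\|_F^2.\qquad\square$$
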